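# A Randomized Newton–Steffensen–Type Method for Subanalytic Variational Inclusions, with Dimension–Free Order and an Explicit Iteration Bound for Semialgebraic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in F(x)+H(x)+G(x)$ in $\mathbb R^n$, where $F$ is locally Lipschitz and subanalytic, the divided differences of $H$ are $p$–Hölder at the solution, and $G$ has closed graph. We keep the contraction and pseudo–Lipschitz hypotheses of Argyros and Hilout and drop their Lipschitz condition on Clarke's Jacobian. Each Newton–Steffensen step is taken from a random point near the iterate, and the contraction serves as a safeguard. The known order is retained, and almost surely the order is governed by the behavior of $F$ on individual rays. If $F$ is piecewise algebraic of degree at most $d$, every order below $1+\min\{1/(d-1),p\}$ is attained almost surely, in every dimension. The original method can have order $1+2^{-n}$ already for $d=5$. For piecewise algebraic $F$ we also prove a high–probability iteration bound, doubly logarithmic in the accuracy. It involves only the dimension, the degrees, and the Lipschitz, Hölder, contraction and regularity constants. The exponent $1/(d-1)$ and, up to an absolute factor, the degree dependence of the leading term are sharp for this method.

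**AMS (MOS) Subject Classification Codes:** 65K15, 65H10, 49M15, 47H04, 14P10, 14P15.

**Key Words:** variational inclusion, subanalytic function, Newton's method, Steffensen's method, divided difference, order of convergence, Remez inequality.

## 1. Introduction

A variational inequality for a map $\Pi$ over a closed convex set $\mathcal K\subset\mathbb R^n$ can be written as $0\in\Pi(x)+N_{\mathcal K}(x)$, where $N_{\mathcal K}$ is the normal cone map. It is a particular case of the inclusion
$$0\in F(x)+H(x)+G(x).\tag{1.1}$$
Here $F$ and $H$ map an open set $\mathcal D\subset\mathbb R^n$ into $\mathbb R^n$, $F$ is locally Lipschitz and subanalytic, and $G:\mathbb R^n\rightrightarrows\mathbb R^n$ has closed graph. We wish to approximate a solution $x^\star$ of (1.1).

Fix maps $g_1,g_2:\mathcal D\to\mathcal D$, a selection $\Delta F(y)$ of Clarke's Jacobian $\partial^\circ F(y)$, and divided differences of $H$, that is, matrices with $[u,v;H](u-v)=H(u)-H(v)$. Let $S(y)$ be the set of all $z\in\mathcal D$ such that
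$$0\in F(y)+H(y)+\big(\Delta F(y)+[g_1(y),g_2(y);H]\big)(z-y)+G(z).\tag{1.2}$$
Argyros and Hilout [2] studied the method
$$x_{k+1}\in S(x_k).\tag{1.3}$$
They assume that $g_1,g_2$ are contractions fixing $x^\star$, that the divided differences are Hölder continuous, that the partial linearizations of (1.1) have pseudo–Lipschitz inverses, and that
$$\|A-A'\|\le\sigma\|x-x'\|\quad\text{for all }A\in\partial^\circ F(x),\ A'\in\partial^\circ F(x').\tag{1.4}$$
Their main result [2, Theorem 6] gives, from each starting point close enough to $x^\star$, a sequence (1.3) with
$$\|x_{k+1}-x^\star\|\le C\|x_k-x^\star\|^{1+\gamma}.\tag{1.5}$$
The exponent $\gamma>0$ comes from the semismoothness estimate of Bolte, Daniilidis and Lewis [4].

Condition (1.4) forces $F$ to be of class $C^{1,1}$, and later work does without it. Superlinear convergence for semismooth $F$ is proved under metric regularity in [1, 10] and under strong subregularity in [11]. The method of [14] linearizes $G$ as well. The bundle method of [7] has a doubly logarithmic complexity bound, expressed through a semismoothness exponent and constant.

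All these rates rest on an estimate that is uniform over all directions at $x^\star$. Its exponent can be very small: no positive exponent serves for all projections onto slices of the semidefinite cone [9]. General effective Łojasiewicz inequalities have exponents that are exponential in $n$, and constants that depend on the coefficients [3]. The radius of convergence in [2], which is at most $C^{-1/\gamma}$, suffers accordingly.

Here we avoid the uniform estimate. Let $\alpha<1$ be a Lipschitz constant of $g_1$ and put $\rho(x)=\|x-g_1(x)\|/(1-\alpha)$. With $\xi_0,\xi_1,\dots$ independent and uniform in the unit ball, we consider
$$\begin{cases}y_k=x_k+n\,\rho(x_k)\,\xi_k,\\ x_{k+1}\text{ minimizes }\rho\text{ over }S(y_k)\cup\{g_1(x_k)\}.\end{cases}\tag{1.6}$$
As in (1.3), there is one linearized inclusion per step. When it has a unique solution, the second line compares two points. Under the hypotheses of [2] other than (1.4), with Hölder exponent $p$ for the divided differences, we prove the following.

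1. The order of (1.3) is retained. Almost surely, $\gamma$ can eventually be replaced by any number below $\min\{\beta,p\}$, where $\beta\ge\gamma$ is an exponent computed on individual rays.
2. If $F$ is piecewise algebraic of degree at most $d$, then $\beta\ge1/(d-1)$, whatever the dimension and the number of pieces.
3. If moreover the pieces met along a segment have total degree at most $N$, and $p=1$, then accuracy $\varepsilon$ is reached with high probability in $O(Nd\log\log(1/\varepsilon))$ iterations plus an explicit term independent of $\varepsilon$. Neither this bound nor the radius of convergence involves a semismoothness constant.

Some change in (1.3) is needed. For $d=5$ and $N=21n$, that method can require $2^n\log\log(1/\varepsilon)$ iterations (Proposition 14).

Several ingredients have precedents. Evaluating derivatives at random nearby points is the idea of gradient sampling [6]. Restrictions to lines control complexity in [16]. Counting the scales at which a function is far from its model is the principle of quantitative differentiation [8]. Iteration bounds free of the coefficients are known for policy and strategy iteration [19, 15], which solve piecewise affine contraction equations. Renegar [18] obtained doubly logarithmic bounds for polynomial systems, at a cost exponential in $n$. We know of no published result giving items 1–3 for (1.1).

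Section 2 collects the tools, and Section 3 contains the main theorem. Section 4 replaces $\Delta F$ by divided differences. Section 5 treats sharpness.

## 2. Background material

Norms are Euclidean unless indicated, $\mathbb B_r(x)$ is the closed ball, $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis, and $\log$ is the natural logarithm. The unit sphere carries its uniform probability measure. All maps and choices in (1.6) are taken to be Borel. If some $x_k$ equals $x^\star$, the sequence stays there.

**Definition 1.** A set–valued map $\Gamma$ is *pseudo–Lipschitz* around a point $(\bar v,\bar z)$ of its graph if there is a modulus $M_0>0$ with the following property. For all $v,v'$ near $\bar v$ and all $z\in\Gamma(v)$ near $\bar z$, some $z'\in\Gamma(v')$ satisfies $\|z'-z\|\le M_0\|v'-v\|$.

The restriction of $F$ to a compact ball is globally subanalytic. We use the following standard properties of globally subanalytic sets and functions [13, 20].

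- **(S1)** The class is closed under first–order definitions and admits selections. Its functions are $C^1$ outside a closed set of lower dimension. In a family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.
- **(S2)** A function of one variable has a convergent Puiseux expansion at $0^+$.
- **(S3)** A compact set of dimension $j$ can be covered by $O(\epsilon^{-j})$ balls of radius $\epsilon$.

In particular, the directional derivatives $F'(x;u)$ exist.

**Definition 2.** Let $d\ge2$. We say that $F$ is of *type $(d,N)$* on a convex set if the following holds for every segment in that set. The graph of each component $F_i$ over the segment is covered by the zero sets of finitely many nonconstant real polynomials in two variables. Each polynomial has degree at most $d$, and the sum of the degrees over all $n$ components is at most $N$. (Thus $N\ge n$.)

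**Remark 3.** Every continuous semialgebraic map has a type. Indeed, cover the graphs of its components by algebraic hypersurfaces of $\mathbb R^{n+1}$, with degrees at most $d$ and degree sum $N$. Over a generic segment, their equations restrict to nonzero polynomials. For any other segment, approximate it by generic ones, normalize the restricted polynomials, and pass to a convergent subsequence.

The best $N$ may be far smaller than the number of pieces in $\mathbb R^n$. A sum of $j$ absolute values of affine functions has at most $j+1$ pieces on a segment.

We also need the Remez inequality [5, Section 5.1], in the following form.

**Lemma 4.** *If $P$ is a real polynomial of degree at most $d$ and $Y\subset[-1,1]$ has measure $|Y|>0$, then $\max_{[-1,1]}|P|\le(8/|Y|)^d\sup_Y|P|$.*

## 3. Local convergence of method (1.6)

Put $E(y)=\|F(y)-F(x^\star)-\Delta F(y)(y-x^\star)\|$. The uniform estimate of [4] (see also [2, Lemma 5]) reads as follows.

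**Lemma 5.** *There are $\gamma\in(0,1]$ and $C_\star>0$ such that $E(y)\le C_\star\|y-x^\star\|^{1+\gamma}$ for all $y$ near $x^\star$ and every choice of $\Delta F(y)\in\partial^\circ F(y)$.*

For a unit vector $u$ and small $t>0$, let
$$\omega(t,u)=\|F(x^\star+tu)-F(x^\star)-tF'(x^\star+tu;u)\|.$$
By (S1), $E(y)=\omega(t,u)$ for almost every $y=x^\star+tu$. The *radial exponent* $\beta$ is the supremum of the numbers $b\in(0,1]$ such that, for almost every $u$, we have $\omega(t,u)=O(t^{1+b})$ as $t\downarrow0$. No uniformity in $u$ is required. Since $F'(y;u)\in\partial^\circ F(y)u$, we have $\beta\ge\gamma$.

**Theorem 6.** *Let $F$ be locally Lipschitz and subanalytic, let $G$ have closed graph, and let $x^\star$ solve (1.1). Assume:*

**($\mathcal A$0)** *$g_1$ is $\alpha$–Lipschitz with $0<\alpha<1$, $g_1(x^\star)=x^\star$, and $\|g_2(x)-x^\star\|\le\|x-x^\star\|$ on $\mathcal D$.*

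**($\mathcal A$1)** *There are a matrix $B$, $\nu\ge0$ and $p\in(0,1]$ such that, for all $u,v\in\mathcal D$,*
$$\|[u,v;H]-B\|\le\nu\max\{\|u-x^\star\|,\|v-x^\star\|\}^p.$$

**($\mathcal A$2)** *For each $A\in\partial^\circ F(x^\star)$, the map $(A(\cdot-x^\star)+H+G)^{-1}$ is pseudo–Lipschitz around $(-F(x^\star),x^\star)$.*

*Then there are $L,M,R>0$ with the following property.*

**($\mathcal R$)** *$\mathbb B_R(x^\star)\subset\mathcal D$, $F$ is $L$–Lipschitz on this ball, and $M\nu R^p\le1$. Whenever $y\in\mathbb B_R(x^\star)$, $A\in\partial^\circ F(y)$, $\|J-A-B\|\le1/M$ and $\|w\|\le R/M$, there is $z$ with*
$$w\in F(x^\star)+H(x^\star)+J(z-x^\star)+G(z),\qquad\|z-x^\star\|\le M\|w\|.\tag{3.1}$$

*Take any such $L,M,R$, and set*
$$\kappa=\frac{1+\alpha}{1-\alpha},\qquad\delta=\frac{R}{(n+2)\kappa}.$$
*For every $x_0\in\mathbb B_\delta(x^\star)$, method (1.6) is well defined, every realization converges to $x^\star$, and the following hold.*

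**(a)** *There is a constant $C$ such that $\|x_{k+1}-x^\star\|\le C\|x_k-x^\star\|^{1+\min\{\gamma,p\}}$ for all $k$ and all realizations.*

**(b)** *If $0<\theta<\min\{\beta,p\}$, then almost surely*
$$\|x_{k+1}-x^\star\|\le\|x_k-x^\star\|^{1+\theta}\quad\text{for all large }k.\tag{3.2}$$

**(c)** *Suppose that $F$ is of type $(d,N)$ on $\mathbb B_R(x^\star)$. Then $\beta\ge1/(d-1)$. For $0<\varepsilon\le R/8$, let $T_\varepsilon$ be the first index with $\rho(x_k)\le\varepsilon$. Then $\|x_k-x^\star\|\le\varepsilon$ for all $k\ge T_\varepsilon$, and*
$$\mathbb P(T_\varepsilon>K_\varepsilon+j)\le(3/4)^j\qquad(j\ge0),\tag{3.3}$$
*where*
$$K_\varepsilon=250\,Nm\left(\frac{\Lambda}{\log(1/\alpha)}+\log_2\log\frac R\varepsilon\right),$$
$$m=\max\{2d,1/p\},\qquad\Lambda=\log\big(500\,\kappa\,n^2N^2(1+ML)\big).$$

Hypothesis ($\mathcal A$0) follows from ($\mathcal P$0) of [2], and ($\mathcal A$2) is ($\mathcal P$2). Under ($\mathcal P$1), the divided differences extend continuously to the diagonal, so ($\mathcal A$1) holds with $B=[x^\star,x^\star;H]$ and $p=\gamma$.

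From ($\mathcal A$0) we obtain
$$\|x-x^\star\|\le\rho(x)\le\kappa\|x-x^\star\|,\qquad\rho(g_1(x))\le\alpha\rho(x).\tag{3.4}$$
The proof of Theorem 6 has four preparatory steps. The first is the usual Lyusternik–Graves argument (compare [12, 10]).

**Lemma 7.** *Under ($\mathcal A$1) and ($\mathcal A$2), there are constants satisfying ($\mathcal R$).*

*Proof.* Fix $A\in\partial^\circ F(x^\star)$ and put $Q(x)=F(x^\star)+A(x-x^\star)+H(x)+G(x)$. Then $Q^{-1}$ is pseudo–Lipschitz around $(0,x^\star)$, with some modulus $M_A$. The inclusion in (3.1) says that $w+h(z)\in Q(z)$, where
$$h(z)=H(z)-H(x^\star)-(J-A)(z-x^\star).$$
On $\mathbb B_s(x^\star)$, the map $h$ is Lipschitz with constant $\nu s^p+\|J-A-B\|$. This is at most $1/(2M_A)$ when $s$ and $\|J-A-B\|$ are small.

For small $w$, start from $z_0=x^\star$ and $v_0=0$. Set $v_{j+1}=w+h(z_j)$ and choose $z_{j+1}\in Q^{-1}(v_{j+1})$ with $\|z_{j+1}-z_j\|\le M_A\|v_{j+1}-v_j\|$. By induction,
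$$\|v_{j+1}-v_j\|\le2^{-j}\|w\|,\qquad\|v_j\|\le2\|w\|,\qquad\|z_j-x^\star\|\le2M_A\|w\|.$$
So the construction can be continued, and $(z_j)$ converges. The limit solves the inclusion because $G$ has closed graph. Hence, for some $\epsilon_A>0$, (3.1) holds with constant $2M_A$ whenever $\|J-A-B\|\le2\epsilon_A$ and $\|w\|\le\epsilon_A$.

Cover the compact set $\partial^\circ F(x^\star)$ by finitely many open balls with centers $A_i\in\partial^\circ F(x^\star)$ and radii $\epsilon_{A_i}$. By upper semicontinuity, they cover $\partial^\circ F(y)$ for $y$ near $x^\star$. Take $M=\max_i\max\{2M_{A_i},1/\epsilon_{A_i}\}$ and a sufficiently small $R\le1$. □

Next we estimate one step. For use in Section 4, we allow an inexact Jacobian.

**Proposition 8.** *Let $0<\rho(x)\le R/(n+2)$, $r=(n+1)\rho(x)$ and $\|y-x\|\le n\rho(x)$. Define $S(y)$ with a matrix $A$ in place of $\Delta F(y)$, and put $\eta=\|A-\Delta F(y)\|$. Then $\rho$ attains its minimum over $S(y)\cup\{g_1(x)\}$. Every minimizer $x^+$ satisfies $\rho(x^+)\le\alpha\rho(x)$ and*
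$$\rho(x^+)\le\kappa M\big(E(y)+(\eta+2\nu r^p)\,r\big).\tag{3.5}$$

*Proof.* By (3.4), $y\in\mathbb B_r(x^\star)$ and $r<R$. The candidates $z$ with $\rho(z)\le\alpha\rho(x)$ include $g_1(x)$ and form a closed subset of $\mathbb B_R(x^\star)$. This proves the first two assertions.

Write the right side of (3.5) as $\kappa U$. If $U\ge r$, there is nothing to prove, so let $U<r$. Put
$$J=A+[g_1(y),g_2(y);H],\qquad w=(F+H)(x^\star)-(F+H)(y)+J(y-x^\star).$$
The inclusion defining $S(y)$ is then the inclusion in (3.1). By ($\mathcal A$0) and ($\mathcal A$1),
$$\|J-\Delta F(y)-B\|\le\eta+\nu r^p\le1/M.$$
Since $H(y)-H(x^\star)=[y,x^\star;H](y-x^\star)$, we also have $M\|w\|\le U<R$. Thus ($\mathcal R$) gives $z\in S(y)$ with $\|z-x^\star\|\le U$, and $\rho(x^+)\le\rho(z)\le\kappa U$. □

The next lemma is the source of the explicit constants. On each ray, the linearization error decays exponentially in the logarithmic distance to at most $N$ exceptional scales.

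**Lemma 9.** *Let $F$ be of type $(d,N)$ on $\mathbb B_R(x^\star)$. For every unit vector $u$ there is a set $\Sigma(u)\subset\mathbb R$ of at most $N$ points, depending measurably on $u$, with the following property. If $s>0$ and $I\subset(0,R)$ is an interval on which $\operatorname{dist}(\log(R/t),\Sigma(u))\ge s$, then*
$$\int_I\frac{\omega(t,u)}{t^2}\,dt\le16\,LN\,e^{-s/d}.\tag{3.6}$$
*Moreover, $\omega(t,u)=O(t^{1+1/(d-1)})$ as $t\downarrow0$, for every $u$.*

*Proof.* Put
$$q_i(t)=\frac{F_i(x^\star+tu)-F_i(x^\star)}{Lt}\in[-1,1].$$
These functions are locally Lipschitz on $(0,R)$. With right derivatives,
$$\omega(t,u)\le Lt^2\sum_i|q_i'(t)|.\tag{3.7}$$

Let $P$ be one of the polynomials attached to $F_i$ on the segment from $x^\star$ to $x^\star+Ru$. Write
$$P\big(t,F_i(x^\star)+Ltv\big)=\sum_{j=0}^{\deg P}t^jP_j(v),\qquad\deg P_j\le j,$$
and put $c_j=\max_{[-1,1]}|P_j|$. Not all $c_j$ vanish. Let $Z$ be the set of $t\in(0,R)$ with $\sum_jt^jP_j(q_i(t))=0$. For fixed $i$, these sets $Z$ cover $(0,R)$.

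As a function of $\log(R/t)$, the quantity $\log\max_jc_jt^j$ is convex and piecewise affine, with at most $\deg P$ corners. Let $\Sigma(u)$ consist of all these corners, for all $i$ and $P$. There are finitely many possible lists of degrees. By (S1), the polynomials can therefore be selected as globally subanalytic functions of $u$, which gives measurability.

By the assumption on $I$, a single index $j_0$ attains the maximum at all points of $[te^{-s},te^s]$, for all $t\in I$. Evaluating at the endpoints gives
$$c_jt^j\le c_{j_0}t^{j_0}e^{-s|j-j_0|}\qquad(t\in I).$$
If $s\ge\log2$, it follows that
$$|P_{j_0}(q_i(t))|\le c_{j_0}\sum_{j\ne j_0}e^{-s|j-j_0|}\le4c_{j_0}e^{-s}\qquad(t\in Z\cap I).$$
By Lemma 4, the set $q_i(Z\cap I)$ has measure at most $8(4e^{-s})^{1/d}\le16e^{-s/d}$. The last bound is trivial when $s<\log2$.

If $P_{j_0}(v)\ne0$, the equation $\sum_jt^jP_j(v)=0$ has at most $\deg P$ roots $t$. Hence $q_i$ takes all but finitely many of its values at most $\deg P$ times on $Z$. The area formula yields
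$$\int_{Z\cap I}|q_i'|\,dt=\int\#\{t\in Z\cap I:q_i(t)=v\}\,dv\le16\,(\deg P)\,e^{-s/d}.$$
Summing over $i$ and $P$ and using (3.7), we get (3.6).

For the last assertion, fix $i$. Since the sets $Z$ are subanalytic, one of them contains an interval $(0,t_0)$. If only one of the corresponding $P_j$ is nonzero, then $q_i$ is constant there. Otherwise the first nonzero $P_j$ has $j\le d-1$ and satisfies $P_j(q_i(t))=O(t)$. So $q_i(0^+)$ is a root of $P_j$, and $q_i(t)-q_i(0^+)=O(t^{1/(d-1)})$. Differentiating the Puiseux expansion gives $tq_i'(t)=O(t^{1/(d-1)})$, and (3.7) concludes the proof. □

The exceptional scales vary with the ray. For a random point they can be replaced by one fixed set.

**Lemma 10.** *Let $F$ be of type $(d,N)$ on $\mathbb B_R(x^\star)$. There is a set $\Sigma\subset\mathbb R$ of at most $13N$ points, containing $0$, with the following property. If $0<r<R$, $s=\operatorname{dist}(\log(R/r),\Sigma)$, and $y$ is uniform in $\mathbb B_r(x^\star)$, then*
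$$\mathbb P\big(E(y)>216\,nLN\,r\,e^{-s/(2d)}\big)\le1/6.$$

*Proof.* For a Borel set $Y\subset\mathbb R$, let $\pi(Y)$ be the mean of $\#(\Sigma(u)\cap Y)$ over the sphere. This is a measure of total mass at most $N$. Let $\Sigma$ consist of $0$ and the finite ones among the numbers
$$\inf\{\ell:\pi((-\infty,\ell])\ge j/12\},\qquad1\le j\le12N.$$
An open interval disjoint from $\Sigma$ has $\pi$–measure at most $1/12$.

Since $\omega(t,u)\le2Lt$, we may assume $s>0$. Write $y=x^\star+tu$. Then $u$ is uniform on the sphere, and $t$ is independent of $u$, with density $nt^{n-1}r^{-n}\le nr\,t^{-2}$ on $(0,r)$.

Except with probability $1/12$, the set $\Sigma(u)$ is at distance at least $s$ from $\log(R/r)$. For such a direction $u$, apply (3.6) on $I=[re^{-s/2},r]$, with $s/2$ in place of $s$. For smaller $t$, use $\omega\le2Lt$. This gives
$$\mathbb E[\omega(t,u)\mid u]\le2Lre^{-s/2}+16\,nLN\,re^{-s/(2d)}\le18\,nLN\,re^{-s/(2d)}.$$
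By Markov's inequality, $\omega$ exceeds twelve times this bound with conditional probability at most $1/12$. □

*Proof of Theorem 6.* Lemma 7 gives ($\mathcal R$). Put $\rho_k=\rho(x_k)$ and $r_k=(n+1)\rho_k$. We have $\rho_0\le R/(n+2)$, so Proposition 8 applies inductively with $\eta=0$. The method is therefore well defined, and
$$\|x_k-x^\star\|\le\rho_k,\qquad r_{k+1}\le\alpha r_k,\qquad r_k<R\alpha^k.$$
Given the past, $y_k$ is uniform in a ball of radius $n\rho_k$ contained in $\mathbb B_{r_k}(x^\star)$. Since $(1+1/n)^n<e$, every Borel set $Y$ satisfies
$$\mathbb P(y_k\in Y\mid\text{past})\le e\,\frac{|Y\cap\mathbb B_{r_k}(x^\star)|}{|\mathbb B_{r_k}(x^\star)|}.\tag{3.8}$$

**(a)** Inside $\mathbb B_R(x^\star)$ we have $E(y)\le2L\|y-x^\star\|$. So Lemma 5 holds there after $C_\star$ is enlarged. Combine it with (3.4) and (3.5).

**(b)** Choose a rational $b$ with $\theta<b<\min\{\beta,p\}$, and let
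$$\tau(u)=\sup\{s\in[0,R]:\ \omega(t,u)\le t^{1+b}\text{ for }0<t<s\}.$$
This function is globally subanalytic and positive almost everywhere. It is therefore continuous and positive outside a compact subanalytic subset $W$ of the sphere, of lower dimension and possibly empty.

By (S3), the open $\epsilon$–neighborhood of $W$ has measure $O(\epsilon)$. The minimum of $\tau$ outside this neighborhood is a positive subanalytic function of $\epsilon$. By (S2), it is bounded below by a power of $\epsilon$ for small $\epsilon$. Consequently $\{\tau<r\}$ has measure $O(r^c)$ for some $c>0$.

By (3.8), $\mathbb P(E(y_k)>r_k^{1+b})=O(\alpha^{ck})$. The Borel–Cantelli lemma and (3.5) show that, almost surely, $\rho_{k+1}=O(\rho_k^{1+b})$. Now (3.2) follows from (3.4), since $b>\theta$.

**(c)** The bound on $\beta$ is contained in Lemma 9. For $k<T_\varepsilon$, put
$$\ell_k=\log(R/r_k),\qquad s_k=\operatorname{dist}(\ell_k,\Sigma).$$
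Then $s_k\le\ell_k<\log(R/\varepsilon)$, and $\ell_{k+1}\ge\ell_k+\log(1/\alpha)$, the value $+\infty$ being allowed. Also
$$M\nu r_k^p\le e^{-p\ell_k}\le e^{-s_k/m}.$$
By Lemma 10, (3.8) and (3.5), with conditional probability at least $1-e/6>1/2$ we have
$$r_{k+1}\le(n+1)\kappa\,(216\,nMLN+2)\,r_k\,e^{-s_k/m}.$$
This implies
$$\ell_{k+1}\ge\ell_k+s_k/m-\Lambda.\tag{3.9}$$

If $s_k\le2m\Lambda$, then $\ell_k$ lies in one of at most $13N$ intervals of length $4m\Lambda$. The number of such indices is at most
$$K_1=13N\left(\frac{4m\Lambda}{\log(1/\alpha)}+1\right).$$
Call the other indices $k<T_\varepsilon$ *trials*, and call a trial *successful* if (3.9) holds. A successful trial increases $\ell_k$ by at least $s_k/(2m)$.

For each trial there is an integer $i$ with $2^i<s_k\le2^{i+1}$ and $1\le i\le\log_2\log(R/\varepsilon)$. For fixed $i$, the corresponding $\ell_k$ lie in at most $26N$ intervals of length $2^i$. Each interval contains $\ell_k$ for at most $2m+1\le3m$ successful trials with this $i$. So the number of successful trials is at most
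$$K_2=78\,Nm\log_2\log(R/\varepsilon).$$

Let $X_k$ and $Y_k$ count the trials and the successful trials before index $k$. Each trial succeeds with conditional probability at least $1/2$, so $(4/3)^{X_k}2^{-Y_k}$ is a supermartingale. Since $T_\varepsilon$ is bounded, the total number $X$ of trials satisfies $\mathbb E(4/3)^X\le2^{K_2}$. Therefore
$$\mathbb P(X>3K_2+j)\le(27/32)^{K_2}(3/4)^j\le(3/4)^j.$$
Finally, $T_\varepsilon\le K_1+X$. Also $K_1+3K_2\le K_\varepsilon$, because $\log_2\log(R/\varepsilon)\ge1$. This proves (3.3). □

**Remark 11.** Taking $y=x_k$ in the definition of $J$ and $w$ above, ($\mathcal R$) and Lemma 5 give a sequence (1.3) of order $1+\min\{\gamma,p\}$ without (1.4). That fact is in substance known [1, 10]. The new assertions are (b) and (c).

For strongly monotone problems, the contraction is supplied by the data and the bound is global.

**Corollary 12.** *Let $H=0$ and let $G$ be maximal monotone. Let $F$ be semialgebraic, of type $(d,N)$ on $\mathbb R^n$, $L$–Lipschitz, and strongly monotone with modulus $\mu\in(0,L)$. Put $\lambda=\mu/L^2$ and*
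$$g_1=g_2=(I+\lambda G)^{-1}\circ(I-\lambda F),\qquad\alpha=(1-\mu^2/L^2)^{1/2}.$$
*Then all subproblems have unique solutions. There is an absolute constant $c$ such that, for every $x_0$ and $0<\varepsilon\le\|x_0-x^\star\|/8$,*
$$\mathbb E\,T_\varepsilon\le c\,Nd\left(\frac{L^2}{\mu^2}\log\frac{2nNL}{\mu}+\log\log\frac{\|x_0-x^\star\|}{\varepsilon}\right).$$

*Proof.* The map $I-\lambda F$ is $\alpha$–Lipschitz and the resolvent is nonexpansive, so ($\mathcal A$0) holds. Moreover, $\log(1/\alpha)\ge\mu^2/(2L^2)$ and $\kappa\le4L^2/\mu^2$. Take zero divided differences, $B=0$, $\nu=0$ and $p=1$.

A matrix $J$ within $\mu/2$ of an element of $\partial^\circ F(y)$ is strongly monotone with modulus $\mu/2$. Hence $(J+G)^{-1}$ is everywhere defined, single–valued and $(2/\mu)$–Lipschitz. So ($\mathcal A$2) holds, and ($\mathcal R$) holds with $M=2/\mu$ and any $R$. Take $R=(n+2)\kappa\|x_0-x^\star\|$ and sum (3.3) over $j$. □

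## 4. A derivative–free local convergence

Secant methods for semismooth equations were analyzed in [17], in one variable and for certain composite maps. For (1.6), ordinary forward differences suffice. Put $h_k=\rho(x_k)^2/R$, and let $A_k$ be the matrix with columns
$$A_k\mathbf e_j=\frac{F(y_k+h_k\mathbf e_j)-F(y_k)}{h_k}.\tag{4.1}$$

**Theorem 13.** *Under the hypotheses of Theorem 6, replace $\Delta F(y_k)$ by $A_k$ in method (1.6). The method remains well defined and convergent. Assertions (b) and (c) hold with the same $\delta$ and $K_\varepsilon$.*

*Proof.* Since $h_k\le\rho_k$, the points in (4.1) lie in $\mathbb B_R(x^\star)$. Proposition 8 applies with $\eta_k=\|A_k-\Delta F(y_k)\|$ and gives convergence.

Parametrize a segment in $\mathbb B_R(x^\star)$ by arclength, and let $\phi_i$ be the restriction of $F_i$ to it. By (S1), the sum of the total variations of the right derivatives $\phi_i'$ is bounded by a constant $V$ independent of the segment.

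For type $(d,N)$ we may take $V=4LN^2$. To see this, let $P(t,v)$ be the product of the distinct irreducible factors of the polynomials attached to $\phi_i$, omitting those that depend on $t$ alone. Let $N_i$ be its degree. By continuity, $P$ vanishes on the graph of $\phi_i$.

The polynomials $P$ and $\partial_vP$ are coprime. By Bézout's theorem and the implicit function theorem, $\phi_i$ is analytic outside at most $N_i^2$ points. The jumps of $\phi_i'$ thus contribute at most $2LN_i^2$ to its variation. For all but finitely many $c$, the polynomials $P$ and $\partial_tP+c\,\partial_vP$ are also coprime. So $\phi_i'$ takes almost every value at most $N_i^2$ times on the analytic pieces, which contribute at most $2LN_i^2$. Summing over $i$ gives the stated $V$.

On an interval $[a,b]$ we have
$$\int_a^b\left|\frac{\phi_i(t+h)-\phi_i(t)}h-\phi_i'(t)\right|dt\le h\operatorname{Var}_{[a,b+h]}\phi_i'.$$
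Integrate this over the chords of $\mathbb B_{n\rho_k}(x_k)$ parallel to $\mathbf e_j$. The volumes $v_n$ of the unit balls satisfy $v_{n-1}/v_n\le n/2$. Each column of $A_k-\Delta F(y_k)$ therefore has mean norm at most $Vh_k/(2\rho_k)$, and
$$\mathbb E[\eta_k\mid\text{past}]\le\frac{nV\rho_k}{2R}.\tag{4.2}$$

For (b), (4.2) gives $\mathbb P(\eta_k>\rho_k^b)=O(\alpha^{(1-b)k})$. This is summable, and the earlier proof applies.

For (c), except with conditional probability $1/25$, we have
$$\eta_k\le50\,nLN^2\rho_k/R\le25\,nLN^2e^{-s_k}.$$
Now $e/6+1/25<1/2$, and
$$(n+1)\kappa\,(216\,nMLN+25\,nMLN^2+2)\le e^\Lambda.$$
So (3.9) still holds with conditional probability at least $1/2$, and the counting is unchanged. □

In particular, a Lipschitz subanalytic perturbation $H$ that violates ($\mathcal A$1) can be absorbed into $F$ and handled through its values. In that case ($\mathcal A$2) must hold for the new splitting.

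## 5. Sharpness

We first show that the gain over (1.3) can be exponential in $n$.

**Proposition 14.** *For every $n\ge2$ there is a problem satisfying ($\mathcal A$0)–($\mathcal A$2), with $H=0$, $F$ of type $(5,21n)$, $\beta=p=1$, and uniquely solvable subproblems, with the following property. From some starting points arbitrarily close to $x^\star=0$, method (1.3) converges with*
$$c_1\|x_k\|^{1+2^{-n}}\le\|x_{k+1}\|\le c_2\|x_k\|^{1+2^{-n}}\qquad(k\ge0),$$
*where $c_1,c_2>0$ and $x_0\ne0$.*

On this problem, (1.3) needs at least $2^n\log\log(1/\varepsilon)$ steps for small $\varepsilon$. By Theorem 6, method (1.6) almost surely has every order below $2$.

*Proof.* For $u\in\mathbb R^{n-1}$, take a polynomial of the chain form familiar from Łojasiewicz exponents (compare [3, Example 1]):
$$\psi(u)=\sum_{i=1}^{n-2}(u_{i+1}-u_i^2)^2+u_{n-1}^4,\qquad a(u)=\|\nabla\psi(u)\|_\infty.$$
The Łojasiewicz gradient inequality gives $\psi^\vartheta=O(a)$ near $0$ for some $\vartheta<1$. Hence $\psi\le a$ on a cube $\|u\|_\infty\le c$, and $a>0$ there except at $0$. For $t>0$, define on this cube
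$$\Phi(t,u)=\operatorname{median}\{-a,\ (t-\psi)/a,\ a\},\qquad\Phi(t,0)=0.$$
Where the second entry is selected, $|t-\psi|\le a^2$. There, almost everywhere,
$$\|\nabla_u\Phi\|\le\|\nabla\psi\|/a+\|\nabla a\|,\qquad t\,\partial_t\Phi=t/a\le1+a.$$
Elsewhere $\Phi=\pm a$. So $\nabla_u\Phi$ and $t\,\partial_t\Phi$ are bounded.

Write $x=(t,x')$ and $b(x)=ct-\|x'\|_\infty$. The continuous semialgebraic function $t\Phi(t,x'/t)$ has bounded gradient on the convex cone $\{b>0\}$, so it is Lipschitz there. Put
$$\varphi=\operatorname{median}\{-b,\ t\Phi(t,x'/t),\ b\}$$
on this cone, and $\varphi=0$ elsewhere. Then $\varphi$ is Lipschitz on $\mathbb R^n$. Let $F(x)=x+\lambda\varphi(x)\mathbf e_1$, with $\lambda>0$ chosen so that $\lambda\varphi$ is $\frac14$–Lipschitz.

The function $\varphi$ has at most $4n-3$ affine pieces. Its other pieces are $\pm t\,\partial_i\psi$ and $\pm t(t-\psi)/\partial_i\psi$, evaluated at $u=x'/t$. Their graphs have degrees at most $3$ and $5$, and their denominators do not vanish where they are used. Thus $F$ is of type $(5,21n)$. On each ray from $0$, it is initially a bounded rational function of $t$, so $\beta=1$.

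The Hessian of $\psi$ at $0$ in the variables $u_2,\dots,u_{n-1}$ is $2I$. Minimizing locally in these variables, with $u_1=s$ fixed, gives an analytic curve $u(s)$. (For $n=2$, $u(s)=s$.) Put $\Theta(s)=\psi(u(s))$ and $q=2^n$.

The test point $u_i=s^{2^{i-1}}$ shows that $\Theta(s)\le s^q$. Hence $|u_{i+1}(s)-u_i(s)^2|\le s^{q/2}$, and inductively $u_i(s)\sim s^{2^{i-1}}$. It follows that
$$\Theta(s)\sim s^q,\qquad\Theta'(s)\sim qs^{q-1},\qquad\nabla\psi(u(s))=(\Theta'(s),0,\dots,0).$$
For small $s>0$, let $x(s)=\Theta(s)(1,u(s))$. Near this point, $\varphi=t(t-\psi)/\partial_1\psi$ is smooth. At the point itself, with $t=\Theta(s)$,
$$\nabla\varphi(x)\cdot x-\varphi(x)=t^2/\Theta'(s)\sim t^{1+1/q}/q.\tag{5.1}$$

The curve $x(s)$ is the graph of $\chi(t)=t\,u(\Theta^{-1}(t))$, and $\chi'(t)\to0$ as $t\downarrow0$. Restrict $\chi$ to a small interval $[0,t_0]$ and extend it by constants to a $\frac14$–Lipschitz map on $\mathbb R$. Take $G(t,x')=\{(0,-\chi(t))\}$ and $g_1(x)=g_2(x)=x/2$. Every linearization of $F+G$ is the identity plus a $\frac12$–Lipschitz map. This gives ($\mathcal A$2) and unique solvability.

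The step (1.3) from $x=x(s)$ leads to $z=(\zeta,\chi(\zeta))$, where
$$\zeta+\lambda\nabla\varphi(x)\cdot z=\lambda\big(\nabla\varphi(x)\cdot x-\varphi(x)\big).$$
Since $|\lambda\nabla\varphi(x)\cdot z|\le|\zeta|/2$, (5.1) shows that $\zeta$ is positive and comparable to $t^{1+1/q}$. For small $t$ we have $\zeta<t/2$, so $z$ lies on the curve again. Induction completes the proof. □

The exponent $1/(d-1)$ and the factor $Nd$ in Theorem 6 cannot be improved for method (1.6).

**Proposition 15.** *Let $n=1$, $H=0$, $G=\{0\}$, $g_1(x)=g_2(x)=x/2$ and $\alpha=1/2$.*

**(i)** *For $F(x)=x+|x|^{d/(d-1)}$, which is of type $(d,2d)$, and small $x_0\ne0$, estimate (3.2) fails almost surely whenever $\theta>1/(d-1)$.*

**(ii)** *Let $d=3\mu$ and $N=2bd$, with integers $\mu,b\ge2$. For each small $\varepsilon$ there is a semialgebraic $F$ of type $(d,N)$, with $F(0)=0$ and $|F'-1|\le1/2$ almost everywhere, such that from $x_0=1/9$*
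$$\mathbb P\Big(T_\varepsilon\ge\tfrac1{25}Nd\log\log(1/\varepsilon)\Big)\to1\qquad(\varepsilon\downarrow0).$$

*Proof.* Here $\rho(x)=|x|$, and $|y_k|$ is uniform on $[0,2|x_k|]$.

(i) We have $|x_{k+1}|\ge c|y_k|^{d/(d-1)}$ for some $c>0$. By the Borel–Cantelli lemma, almost surely $|y_k|\ge|x_k|/k^2$ for all large $k$. Since $0<|x_k|\le2^{-k}$ almost surely, the claim follows.

(ii) Write $\varepsilon=e^{-(b\mu-1)W}$ and let $W\to\infty$. Implied constants depend only on $b$ and $\mu$. For $0\le j<b\mu$, put
$$\lambda_j(t)=\frac{e^{-jW}t}{(t+e^{-jW})^2},\qquad\lambda=\max_{0\le i<b}\ \sum_{j\equiv i\ (\mathrm{mod}\ b)}\lambda_j,\qquad F(x)=x+\tfrac14|x|\,\lambda(|x|)^{1/\mu}.$$
The graph of $F$ lies on $2b$ curves of degree $3\mu$. For large $W$ we have $\lambda\le1$ and $|t\lambda'/\lambda|\le1$, so $|F'-1|\le1/2$. Thus ($\mathcal R$) holds with $L=3/2$, $M=4$ and $R=1$, and $\delta=1/9$.

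Let $\ell=\log(1/t)\in[0,(b\mu-\frac12)W]$ and $s(\ell)=\min_j|\ell-jW|$. Then
$$\tfrac14e^{-|\ell-jW|}\le\lambda_j\le e^{-|\ell-jW|},\qquad t\lambda_j'/\lambda_j=\tanh\big((\ell-jW)/2\big).$$
The largest term in a maximizing sum has $|\ell-jW|\le W/2+O(1)$. The other indices in that sum differ from $j$ by at least $2$, so their terms are smaller by a factor $O(e^{-W})$. Therefore, for almost every such $t$,
$$\lambda\ge\tfrac14e^{-s(\ell)},\qquad|t\lambda'/\lambda|\ge\tanh(s(\ell)/2)-O(e^{-W}).$$
The Newton point $z$ computed from $y=\pm t$ satisfies
$$|z|=\frac{|yF'(y)-F(y)|}{F'(y)}\ge\frac{t\,\lambda^{1/\mu}}{6\mu}\left|\frac{t\lambda'}{\lambda}\right|.$$

There are $O(W)$ steps before $T_\varepsilon$. In each, the events $|y_k|<W^{-2}|x_k|$ and $s(\log(1/|y_k|))<W^{-2}$ have conditional probability $O(W^{-2})$. With probability $1-O(1/W)$, none of them occurs. In that case $\ell_k=\log(1/|x_k|)$ satisfies
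$$\ell_{k+1}\le\ell_k+s(\ell_k)/\mu+O(\log W)\qquad(k<T_\varepsilon).\tag{5.2}$$

If $\ell_k\le jW<\ell_{k+1}$, then (5.2) and $\mu\ge2$ give $jW-\ell_k=O(\log W)$, and hence $\ell_{k+1}-jW=O(\log W)$. For $j=0$, we have $\ell_0=O(1)$. Afterwards, each step multiplies $\ell_k-jW$ by at most $1+1/\mu$ and adds $O(\log W)$. Reaching $(j+1)W$ therefore takes at least $(1-o(1))\mu\log W$ steps.

There are $b\mu-1$ such intervals to cross. Since $(b\mu-1)\mu\ge Nd/24$ and $\log W\sim\log\log(1/\varepsilon)$, the claim follows. □

## Conclusion

Under the contraction, Hölder and pseudo–Lipschitz hypotheses ($\mathcal A$0)–($\mathcal A$2), a random choice of the linearization point reduces the analysis of the safeguarded Newton–Steffensen method to functions of one variable. For piecewise algebraic $F$, this gives an almost sure order independent of the dimension, and an explicit iteration bound with no semismoothness constant. Both results persist when only values of $F$ are used. The lower bounds of Section 5 concern methods (1.3) and (1.6), and optimality among all algorithms is not claimed.
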